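\documentclass[a4paper,11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Eb}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Qb}{\mathbf Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Rc}{\mathcal R}
\newcommand{\qf}{\mathfrak q}
\newcommand{\qhat}{\widehat{\mathfrak q}}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\ii}{\mathrm i}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
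\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Quadratic functionals with a noisy non-diagonal operator]{Exact rates for quadratic functionals in inverse problems with a noisy non-diagonal operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62G05 (primary), and 62C20, 60B20 (secondary)}
\keywords{Inverse problem, unknown operator, quadratic functional, minimax theory, polynomial approximation, Lanczos tridiagonalization.}

\begin{document}

\begin{abstract}
We study the estimation of a quadratic functional in a linear inverse problem whose operator is observed in Gaussian noise. Kroll found the minimax rate for diagonal operators and left the matrix case open. For Sobolev signals and mildly ill-posed block-diagonal operators, with blocks of size $j^\beta$ at frequency $j$, we determine the minimax risk up to constant factors, for every smoothness, every $\beta\in[0,1]$ and every pair of noise levels. Kroll's rate is the case $\beta=0$. For $\beta>0$ the exponent of the operator noise level changes, and the rate contains an explicit subpolynomial factor that depends on the conditioning of the blocks. For operators without block structure we obtain the exact rate if the smoothness is at least $1/4$, and otherwise the exact exponent together with the order of the logarithm of the remaining factor.
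\end{abstract}
\maketitle

\section{Introduction}

\subsection{Problem statement}
Let $\theta\in\ell^2$ be an unknown signal and $A$ an unknown infinite matrix. We observe
\begin{equation}\label{eqModel}
X=A\theta+\epsilon\xi,\qquad Y=A+\sigma\Xi,
\end{equation}
where all entries of $\xi$ and $\Xi$ are independent standard Gaussian variables and $\epsilon,\sigma\in(0,1)$ are known. For given sequences $\omega$ and $\theta^\circ$, the quantity of interest is
\[
\qf(\theta)=\sum_{j\ge1}\omega_j^2(\theta_j-\theta_j^\circ)^2,
\]
the leading example being $\|\theta\|^2$. A diagonal $A$ corresponds to known singular vectors. We ask what happens when this knowledge is withdrawn:
\begin{enumerate}
\item How well can $\qf(\theta)$ be estimated if $A$ is only known to be block-diagonal?
\item How well can it be estimated if only mapping properties of $A$ are known?
\end{enumerate}
The first situation is the \emph{blockwise singular value decomposition} of \cite{DHPV12}. It occurs in blind deconvolution on the sphere, where the block containing the index $j$ has size of order $j^{1/2}$. The second situation is the one of \cite{EK01,HR08}.

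\subsection{Related work}
The elbow between a parametric and a non-parametric regime for quadratic functionals goes back to \cite{BR88,DN90,Fan91}. For inverse problems with a known operator see \cite{BM11}. Our starting point is the paper of Kroll \cite{Kro19}, who treats \eqref{eqModel} for diagonal $A$. For Sobolev smoothness $p$ and degree of ill-posedness $a$, he shows that the minimax squared risk for $\|\theta\|^2$ is of order
\begin{equation}\label{eqKroll}
\epsilon^2\vee\epsilon^{16p/(4a+4p+1)}\vee\sigma^2\vee\sigma^{4p/a},
\end{equation}
and he lists the matrix case as an open problem. The later papers \cite{SJ20,MS25} on testing with an unknown operator also assume it to be diagonal. The closest non-diagonal result we know is due to Breunig and Chen \cite{BC22}. They attain the known-operator rate in instrumental variable regression, where one sample size governs both sources of noise, for smoothness above half the dimension. The papers \cite{EK01,HR08,DHPV12} concern the recovery of $\theta$ itself. These non-diagonal procedures invert an empirical matrix. To reach the optimal rate we also have to use frequencies at which the noise in a block is much larger, in operator norm, than the block.

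Several of our tools are borrowed. Unbiased estimation of an approximating polynomial is the method of \cite{LNS99,CL11}, and Kong and Valiant \cite{KV18} apply it to a quadratic form in an inverse covariance matrix. The unbiased estimators go back to Kolmogorov, see \cite{ZL19}. Using fewer corrections at higher frequencies resembles the truncation of higher order influence functions in \cite{RLTV08}. In a different problem, \cite{AL26} studies the effect on rates of a rough design density that is bounded above and below. Our lower bound uses the tridiagonal form of Gaussian matrices \cite{Tro84,DE02} and Gaussian conditioning on adaptively chosen directions as in \cite{Bol14}.

\subsection{Organisation and main contributions of the paper}
\begin{itemize}
\item We define a series estimator built from matrix polynomials of varying degree (Section~\ref{secMeth}) and bound its risk for arbitrary blocks and weight sequences (Section~\ref{secUpper}). For blocks of size one, this bound contains the uniform bound of \cite[Theorem~3.1]{Kro19}.
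\item For blocks of size $j^\beta$ whose normalized singular values lie in $[1/d,d]$, we prove a matching lower bound (Section~\ref{secLower}). The minimax risk for $\|\theta\|^2$ is, up to constant factors,
\begin{equation}\label{eqRate}
\psi^2_{\epsilon,\sigma}=\epsilon^2\vee\epsilon^{\frac{16p}{4a+4p+1}}\vee\sigma^2\vee
\sigma^{\frac{8p}{2a+\beta}}\exp\Bigg(-4\sqrt{\frac{p\log N}{2a+\beta}\,\log\frac{d^2+1}{d^2-1}}\Bigg),
\end{equation}
where $N=N(\epsilon,\sigma)$ is given in \eqref{eqN}. For $\beta=0$ one has $N=1$, and \eqref{eqRate} reduces to \eqref{eqKroll}.
\item We apply these results to operators without block structure (Section~\ref{secFull}). For $p\ge1/4$ the rate is that of a known operator at noise level $\epsilon\vee\sigma$. For $p<1/4$ this fails in general, and the rate has a second elbow.
\end{itemize}

\section{Methodology}\label{secMeth}

\subsection{Notation}
We write $\|\cdot\|$ for Euclidean and operator norms. The letters $c,C$ denote positive constants that may change between occurrences. They, and the constants hidden in $\lesssim$ and $\asymp$, may depend on the parameter classes but not on $\epsilon$ or $\sigma$.

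The positive integers are partitioned into consecutive finite intervals $I_1,I_2,\dots$, called blocks. The block $I_l$ has $n_l$ elements, the smallest being $j_l$. A subscript $(l)$ restricts a vector to $I_l$ and a matrix to $I_l\times I_l$. For a positive sequence $\alpha$ we put $\underline\alpha_l=\min_{j\in I_l}\alpha_j$. Throughout we fix positive sequences $\alpha,\gamma,\omega$, with $\omega$ constant on blocks, and numbers $L>0$, $d>1$. We set
\[
D=\operatorname{diag}(\alpha_j),\qquad \rho=\frac{d^2-1}{d^2+1},\qquad \Lambda=\log(1/\rho).
\]

\subsection{Polynomial series estimator}\label{ssEst}
With $\mathsf T_i$ the Chebyshev polynomials of the first kind, let
\[
f_m(t)=1+2\sum_{i=1}^m\rho^i\,\mathsf T_i\Big(\frac{1+\rho^2-(1-\rho^2)t}{2\rho}\Big).
\]
The argument of $\mathsf T_i$ maps $[d^{-2},d^2]$ onto $[-1,1]$. By the formula for the Poisson kernel the full series equals $1/t$, so
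\begin{equation}\label{eqApprox}
|f_m(t)-1/t|\le 2\rho^{m+1}/(1-\rho),\qquad t\in[d^{-2},d^2].
\end{equation}

Consider first a finite-dimensional problem. Let $z\in\R^n$, and let $T$ be an $n\times n'$ matrix, $n\le n'$, such that $TT^\top$ has spectrum in $[d^{-2},d^2]$. We observe $\widehat z\sim\mathcal N(z,\Gamma)$, where $\Gamma$ is known and $\|\Gamma\|\le\bar\epsilon^2$. Independently we observe $\widehat T=T+E$, where $E$ has independent centred Gaussian entries with known variances at most $\bar\sigma^2$. Let $\Eb'$ be the expectation over an independent copy $E'$ of $E$, and put
\begin{equation}\label{eqBasic}
\widehat F=\Eb' f_m\big((\widehat T+\ii E')(\widehat T+\ii E')^\top\big),\qquad
\widehat Q_m(\widehat z,\widehat T)=\widehat z^\top\widehat F\widehat z-\tr(\widehat F\Gamma).
\end{equation}
The transpose involves no conjugation. The matrix $\widehat F$ is symmetric, and it is real because $E'$ and $-E'$ have the same law. The entries of $E+\ii E'$ are independent and rotation invariant in $\mathbb C$, so every non-constant monomial in them has mean zero. Hence $\Eb\widehat Q_m=z^\top f_m(TT^\top)z$.

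We return to \eqref{eqModel}. As in \cite{Kro19}, an independent copy $\widetilde\Xi$ of $\Xi$ provides independent clones $\widetilde Y=Y+\sigma\widetilde\Xi$ and $\bar Y=Y-\sigma\widetilde\Xi$. Given a finite set $\Lc$ of block indices and degrees $m_l\ge0$, define
\begin{equation}\label{eqEst}
\qhat=\sum_{l\in\Lc}\underline\omega_l^2\,\widehat Q_{m_l}\Big(D_{(l)}^{-1}\big(X_{(l)}-\widetilde Y_{(l)}\theta^\circ_{(l)}\big),\ D_{(l)}^{-1}\bar Y_{(l)}\Big).
\end{equation}
We put $m_l=0$ for $l\notin\Lc$. Averaging over $\widetilde\Xi$ removes the randomization and does not increase the risk.

\subsection{Minimax estimation}
The signal and $\theta^\circ$ belong to $\Theta=\{\theta\in\ell^2:\sum_j\gamma_j^2\theta_j^2\le L^2\}$. The operator belongs to
\[
\Ac(d)=\{DT:\ T\text{ is block-diagonal},\ \|T\|\le d,\ \|T^{-1}\|\le d\}.
\]
The diagonal members of $\Ac(d)$ form the class used in \cite{Kro19}. For a class $\Ac$ of operators, the minimax risk is
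\[
\Rc(\Ac)=\inf_{\widetilde\qf}\sup_{\theta\in\Theta}\sup_{A\in\Ac}\Eb\big[(\widetilde\qf-\qf(\theta))^2\big].
\]
We determine its order in the following setting.

\begin{assumption}\label{ass}
We have $\omega\equiv1$, $\theta^\circ=0$, $\alpha_j=j^{-a}$ and $\gamma_j=j^p$ with $a,p>0$. Moreover $n_l\asymp j_l^\beta$ for some $\beta\in[0,1]$.
\end{assumption}

Under this assumption we write $b=2a+\beta$, $k_\epsilon=\epsilon^{-4/(4a+4p+1)}$, $k_\sigma=\sigma^{-2/b}$ and
\begin{equation}\label{eqN}
N=1\vee\min\big\{k_\sigma^\beta,\ (k_\epsilon/k_\sigma)^{4a+4p+1}\big\},\qquad U=\sqrt{\frac{\Lambda\log N}{pb}}.
\end{equation}
At frequency $k_\sigma$, a block and its noise have comparable operator norms. The rate \eqref{eqRate} reads
\[
\psi_{\epsilon,\sigma}^2=\epsilon^2\vee k_\epsilon^{-4p}\vee\sigma^2\vee(k_\sigma e^U)^{-4p}.
\]

\section{Minimax upper bound}\label{secUpper}

The first result does not require Assumption~\ref{ass}.

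\begin{theorem}\label{thmUpper}
There is $C_0=C_0(d)\ge1$ such that, with
\[
x_l=C_0\sigma^2(n_l+m_l)\underline\alpha_l^{-2},\qquad H_l=1+x_l^{2m_l+3},
\]
the estimator \eqref{eqEst} satisfies, for all $\theta,\theta^\circ\in\Theta$ and $A\in\Ac(d)$,
\begin{align*}
\Eb\big[(\qhat-\qf(\theta))^2\big]\le C(d,L)\bigg\{&\sup_{l}\frac{\underline\omega_l^4}{\underline\gamma_l^4}\rho^{2m_l}
+\epsilon^4\sum_{l\in\Lc}H_l\frac{n_l\underline\omega_l^4}{\underline\alpha_l^4}\\
&+\epsilon^2\max_{l\in\Lc}\frac{H_l\underline\omega_l^4}{\underline\alpha_l^2\underline\gamma_l^2}
+\sigma^2\max_{l\in\Lc}\frac{H_l\underline\omega_l^4}{\underline\alpha_l^2\underline\gamma_l^4}\bigg\}.
\end{align*}
\end{theorem}

\begin{proof}
Write $A=DT$ and $z_l=T_{(l)}(\theta-\theta^\circ)_{(l)}$. Then
\[
\qf(\theta)=\sum_l\underline\omega_l^2\,z_l^\top(T_{(l)}T_{(l)}^\top)^{-1}z_l,\qquad \sum_l\underline\gamma_l^2\|z_l\|^2\le4d^2L^2.
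\]
The $l$th summand of \eqref{eqEst} is of the type \eqref{eqBasic}, with $\bar\sigma^2=2\sigma^2\underline\alpha_l^{-2}$ and $\bar\epsilon^2=(\epsilon^2+2\sigma^2\|\theta^\circ_{(l)}\|^2)\underline\alpha_l^{-2}$. By \eqref{eqApprox} the bias is at most $C\sum_l\underline\omega_l^2\rho^{m_l}\|z_l\|^2$ in absolute value, which gives the first term. The summands are independent. By Proposition~\ref{propVar}, the variance of the $l$th one is at most
\[
CH_l\underline\omega_l^4\Big\{\epsilon^4n_l\underline\alpha_l^{-4}+\epsilon^2\underline\alpha_l^{-2}\|z_l\|^2+\sigma^2\underline\alpha_l^{-2}\big(\|z_l\|^2+\|\theta^\circ_{(l)}\|^2\big)^2\Big\}.
\]
Here one power of $x_l$ in $H_l$ has absorbed the factor $\bar\sigma^2n_l$ of the term $\bar\sigma^4n_l\|\theta^\circ_{(l)}\|^4$. Summing over $l$ and using the ellipsoid constraints finishes the proof.
\end{proof}

\begin{remark}
Let all blocks have size one, and let $\omega/\gamma$ be non-increasing. Given $k$, take $\Lc=\{j\le k:C_0\sigma^2\le\alpha_j^2\}$ and $m_j=\lfloor\alpha_j^2/(C_0\sigma^2)\rfloor-1$ on $\Lc$. Then $H_j\le2$ on $\Lc$, and $\rho^{2m_j}\lesssim\sigma^2\alpha_j^{-2}$ for all $j\le k$. Theorem~\ref{thmUpper} thus yields the uniform bound of \cite[Theorem~3.1]{Kro19}, without its term in $\sigma^4$.
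\end{remark}

For growing blocks we choose the degrees so that all blocks have the same worst-case bias. The calculation is in Appendix~\ref{appRate}.

\begin{corollary}\label{corUpper}
Let Assumption~\ref{ass} hold. For a sufficiently large constant $C_1$ put $V=(U-C_1)_+$ and $K=(k_\epsilon\wedge k_\sigma)e^V$. Take $\Lc=\{l:j_l\le K\}$ and $m_l=\lceil2p\Lambda^{-1}\log(K/j_l)\rceil$ for $l\in\Lc$. Then
\[
\sup_{\theta\in\Theta}\sup_{A\in\Ac(d)}\Eb\big[(\qhat-\qf(\theta))^2\big]\lesssim\psi^2_{\epsilon,\sigma}.
\]
\end{corollary}

This rate, shown to be optimal in the next section, differs from \eqref{eqKroll} in three ways.
\begin{enumerate}
\item The elbow in $\sigma$ moves from $p=a/2$ to $p=a/2+\beta/4$.
\item For $\epsilon=\sigma$, ignorance of the operator slows the rate if and only if $4p+1<2\beta$. This never happens in the diagonal model.
\item For $\beta>0$ the bound $d$ affects the rate and not just the constant. If $\epsilon$ is so small that $N=k_\sigma^\beta$, the last term of \eqref{eqRate} equals
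\[
\sigma^{8p/b}\exp\Big(-\frac4b\sqrt{2p\beta\Lambda\,|\log\sigma|}\Big).
\]
\end{enumerate}

\section{Minimax lower bound}\label{secLower}

\begin{theorem}\label{thmLower}
Under Assumption~\ref{ass}, $\Rc(\Ac(d))\gtrsim\psi^2_{\epsilon,\sigma}$. Consequently
\[
\Rc(\Ac(d))\asymp\psi^2_{\epsilon,\sigma}\qquad\text{uniformly in }\epsilon,\sigma\in(0,1).
\]
\end{theorem}

The first three terms of \eqref{eqRate} come from the diagonal submodel. For the fourth, we delete one off-diagonal coefficient in the tridiagonal form of a Gaussian matrix. This moves the functional by the order of the error in \eqref{eqApprox}, and it does not increase the norm of the matrix.

Equip the symmetric $n\times n$ matrices with the inner product $\langle S,S'\rangle=\tr(SS')/2$. Let $W$ be a standard Gaussian element of this space, and let $g\sim\mathcal N(0,I_n)$ be independent of $W$. Orthonormalizing $g,Wg,W^2g,\dots$ gives the Lanczos vectors $v_0,\dots,v_{n-1}$. With $v_{-1}=v_n=0$ and $\sbb_0=\|g\|$,
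\begin{equation}\label{eqLanczos}
Wv_i=\sbb_iv_{i-1}+\sa_iv_i+\sbb_{i+1}v_{i+1},
\end{equation}
where $\sa_i\sim\mathcal N(0,2)$ and $\sbb_i\sim\chi_{n-i}$, see \cite{Tro84,DE02}. For $2\le m\le\sqrt n$, let $P$ be the projection onto the span of $v_0,\dots,v_{m-1}$, let $Q=I-P$, and put
\[
B=\sbb_m(v_{m-1}v_m^\top+v_mv_{m-1}^\top),\qquad W^\flat=W-B=PWP+QWQ.
\]
In particular $\|W^\flat\|\le\|W\|$. Further let
\[
\eta=n^{-1/2}\Big(\max_{i<m}|\sa_i|\vee\max_{i\le m}|\sbb_i-\sqrt n|\Big),\qquad \Gc=\{\eta\le m^2/\sqrt n\}.
\]
Since $\Eb\eta\lesssim m/\sqrt n$, we have $\Pb(\Gc^c)\lesssim1/m$. For $h\in[0,1]$ and $r\in(0,1)$ consider the pair
\begin{equation}\label{eqPair}
\big(\sqrt h\,g+\sqrt{1-h}\,\xi,\ \ \sqrt r\,W^\flat+\sqrt{1-r}\,Z\big),
\end{equation}
where $(\xi,Z)$ is an independent copy of $(g,W)$. Let $\Qb$ be the law of $(g,W)$, and let $L_h$ be the density with respect to $\Qb$ of the law of \eqref{eqPair} conditional on $\Gc$. The main step is to show that the deletion cannot be detected.

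\begin{proposition}\label{propCut}
Consider a sequence of parameters $(n,m,h,r)$ along which
\[
m\to\infty,\qquad m\lesssim\sqrt{\log n},\qquad rm^{11}\to0,\qquad nh^2r^{2m-4}\le1.
\]
Then $\Eb_{\Qb}(L_h-1)^2\to0$.
\end{proposition}

Proposition~\ref{propCut} and Theorem~\ref{thmLower} are proved in Appendix~\ref{appLower}.

\section{Application to operators without block structure}\label{secFull}

We keep $\omega,\theta^\circ,\alpha,\gamma$ as in Assumption~\ref{ass} and drop the blocks. Let $H^p$ be the space with norm $\|x\|_{H^p}^2=\sum_jj^{2p}x_j^2$. The class $\Ac_{\rm full}(d)$ consists of all $A=DT$ such that $T$ is invertible on $\ell^2$, and both $T^\top$ and its inverse have norm at most $d$ on $\ell^2$ and on $H^p$. In other words, $A$ is an isomorphism from $H^s$ onto $H^{s+a}$, with bound $d$, for $s=0$ and $s=-p$. The diagonal members again form the class of \cite{Kro19}. Put
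\[
\delta=\epsilon\vee\sigma,\quad k_\delta=\delta^{-4/(4a+4p+1)},\quad k_\sigma=\sigma^{-2/(2a+1)},\quad N_*=1\vee(k_\delta/k_\sigma)^{4a+4p+1},
\]
and, for $t>0$,
\[
\varphi^2(t)=\delta^2\vee\delta^{16p/(4a+4p+1)}\vee\sigma^{8p/(2a+1)}\exp\big(-t\sqrt{\log N_*}\big).
\]

\begin{theorem}\label{thmFull}
There are constants $0<c<C$ such that, uniformly in $\epsilon,\sigma\in(0,1)$,
\[
\varphi^2(C)\lesssim\Rc(\Ac_{\rm full}(d))\lesssim\varphi^2(c).
\]
In particular, $\Rc(\Ac_{\rm full}(d))\asymp\delta^2\vee\delta^{16p/(4a+4p+1)}$ if $p\ge1/4$.
\end{theorem}

The proof is in Appendix~\ref{appFull}. The level $\delta$ replaces $\epsilon$ because the operator can now carry the low frequencies of the signal into all coordinates. Table~\ref{tab} collects the rates in $\sigma$.

\begin{table}[ht]
\caption{Minimax risk for $\|\theta\|^2$ when $\epsilon$ is negligible. In the last line the upper and the lower bound hold with different values of $t>0$. All other entries are exact up to constant factors.}\label{tab}
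\renewcommand{\arraystretch}{1.6}\footnotesize
\begin{tabular}{l|l}
Operator & Rate\\\hline
Diagonal \cite{Kro19} & $\sigma^2\vee\sigma^{4p/a}$\\
Blocks of size $j^\beta$ & $\sigma^2\vee\sigma^{8p/(2a+\beta)}\exp\big(-\frac4{2a+\beta}\sqrt{2p\beta\Lambda|\log\sigma|}\big)$\\
No blocks, $p\ge1/4$ & $\sigma^2\vee\sigma^{16p/(4a+4p+1)}$\\
No blocks, $p<1/4$ & $\sigma^{8p/(2a+1)}\exp\big(-t\sqrt{|\log\sigma|}\big)$
\end{tabular}
\end{table}

\section{Conclusion and open questions}

The diagonal rate \eqref{eqKroll} is the endpoint of the family of exact rates \eqref{eqRate}, indexed by how much is known about the singular vectors. The following questions are not settled here.
\begin{itemize}
\item In Theorem~\ref{thmFull} with $p<1/4$, we have not identified the constant in front of $\sqrt{\log N_*}$.
\item Theorem~\ref{thmUpper} allows general sequences and reference points, but we prove a matching lower bound only under Assumption~\ref{ass}.
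\item Our estimators depend on $p$, $a$ and $d$. Since $d$ enters the rate, adaptation to $d$ may have a price of its own.
\end{itemize}

\appendix

\section{Auxiliary results for the proof of Theorem~\ref{thmUpper}}

We work in the finite-dimensional setting of Subsection~\ref{ssEst}. Constants depend on $d$ only. For complex matrices $S$ let $G_m(S)=f_m(SS^\top)$. Its derivatives $G_m^{(i)}$ are normed as multilinear maps with respect to the operator norm.

\begin{lemma}\label{lemG}
For every complex matrix $\Delta$ and $i\in\{0,1,2\}$,
\[
\|G_m^{(i)}(T+\Delta)\|\le C\big(1+(C\|\Delta\|)^{2m+2}\big).
\]
At $T$, the map $G_m$ and its first derivative differ from those of $S\mapsto(SS^\top)^{-1}$ by at most $Ce^{-cm}$.
\end{lemma}

\begin{proof}
There is $c_0>0$ such that $f_m(t)\to1/t$ geometrically and uniformly on the closed complex $2c_0$-neighbourhood of $[d^{-2},d^2]$. Also $|f_m(t)|\le C(C+C|t|)^m$ on $\mathbb C$. Let $x=\|\Delta\|$. The matrix $(T+\Delta)(T+\Delta)^\top$ is within $x'=2dx+x^2$ of the real symmetric matrix $TT^\top$. The curve at distance $x'+c_0$ from $[d^{-2},d^2]$ therefore encloses its spectrum, and on this curve its resolvent has norm at most $1/c_0$.

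Choose $x_0>0$ such that $x'\le c_0$ for $x\le x_0$. Cauchy's formula gives $\|G_m(T+\Delta)\|\le C$ for $x\le x_0$, together with uniform geometric convergence to the inverse on this ball. For $x>x_0$ it gives $\|G_m(T+\Delta)\|\le C(Cx)^{2m+2}$. The claims on derivatives follow from Cauchy's estimates on discs of radius $x_0/4$, treating $x\le x_0/2$ and $x>x_0/2$ separately.
\end{proof}

\begin{proposition}\label{propVar}
The statistic \eqref{eqBasic} satisfies
\[
\var\widehat Q_m\le C\big\{1+(C\bar\sigma^2(n'+m))^{2m+2}\big\}\big(\bar\sigma^2\|z\|^4+\bar\epsilon^2\|z\|^2+\bar\epsilon^4n\big).
\]
\end{proposition}

\begin{proof}
An $n\times n'$ standard Gaussian matrix has norm larger than $2\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$ \cite{DS01}. Completing the variances of $E$ to $\bar\sigma^2$ and using Jensen's inequality, we get
\begin{equation}\label{eqMom}
\Eb\|E+\ii E'\|^{2i}\le(C\bar\sigma^2(n'+i))^i,\qquad i\ge1.
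\end{equation}
Let $H$ denote the expression in braces, and let $\nabla$ be the gradient with respect to $\widehat T$. The Frobenius norm $\|\cdot\|_F$ dominates the operator norm, so Lemma~\ref{lemG} and \eqref{eqMom} give
\[
\Eb\|\widehat F\|^2\le CH,\qquad \Eb\|\nabla(z^\top\widehat Fz)\|_F^2\le CH\|z\|^4.
\]
Given $\widehat T$, the statistic has mean $z^\top\widehat Fz$ and variance
\begin{equation}\label{eqCondVar}
4z^\top\widehat F\Gamma\widehat Fz+2\tr\big((\widehat F\Gamma)^2\big)\le(4\bar\epsilon^2\|z\|^2+2\bar\epsilon^4n)\|\widehat F\|^2.
\end{equation}
By the Gaussian Poincar\'e inequality, $\var(z^\top\widehat Fz)\le C\bar\sigma^2H\|z\|^4$.
\end{proof}

\section{Calculation of the rate in Corollary~\ref{corUpper}}\label{appRate}

Under Assumption~\ref{ass} we have $\underline\alpha_l\asymp j_l^{-a}$ and $\underline\gamma_l=j_l^p$. The first term in Theorem~\ref{thmUpper} is at most $K^{-4p}$ by the choice of the degrees. As $U=0$ when $k_\epsilon<k_\sigma$, we have $K^{-4p}\lesssim\psi_{\epsilon,\sigma}^2$.

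In the remaining estimates the constants do not depend on $C_1$. For $l\in\Lc$ put $u=\log(j_l/k_\sigma)\le V$, so that $m_l\le1+2p(V-u)/\Lambda$. Since $\sigma^2j_l^{2a}=k_\sigma^{-\beta}e^{2au}$ and $1+V\lesssim N\le k_\sigma^\beta$,
\[
x_l\lesssim e^{bu}+e^{2au}\big(1+\max(-u,0)\big).
\]
Hence there is $C_2$ such that $H_l\le2$ for $u<-C_2$. For $-C_2\le u\le V$ we get, using $u(V-u)\le V^2/4$,
\[
\log H_l\le\log2+\Big(\frac{4p(V-u)}\Lambda+5\Big)(bu+C)\le\frac{pbV^2}\Lambda+C(1+V).
\]
Let $k=k_\epsilon\wedge k_\sigma$. Blocks of the first kind have $j_l\le k$, and blocks of the second kind have $k\lesssim j_l\le ke^V$. Up to a constant factor, the three variance terms are thus at most
\[
\epsilon^2+\sigma^2+e^{pbV^2/\Lambda+C_3V}\big(\epsilon^4k^{4a+1}+\epsilon^2k^{2a-2p}+\sigma^2k^{2a-4p}\big).
\]
Each term in parentheses is at most $k^{-4p}/N$. For the first and the third this follows from \eqref{eqN}. The second is the geometric mean of the first and $k^{-4p-1}$, and $N\le k$. If $V=0$, we are done. Otherwise $\log N=pb(V+C_1)^2/\Lambda$, and the choice $C_1\ge\Lambda(C_3+4p)/(2pb)$ gives
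\[
N^{-1}e^{pbV^2/\Lambda+C_3V}k^{-4p}\le e^{-4pV}k^{-4p}=K^{-4p}.
\]
This proves the corollary.\qed

\section{Proofs of Section~\ref{secLower}}\label{appLower}

Let $\Oc=\{\|W\|\le(2+m^{-2})\sqrt n\}$. The largest eigenvalue of $W$ exceeds $2\sqrt n+t$ with probability at most $e^{-t^2/4}$ \cite{DS01}, so
\begin{equation}\label{eqO}
\Pb(\Oc^c)\le2\exp\big(-n/(4m^4)\big).
\end{equation}

\subsection{Proof of Proposition~\ref{propCut}}
In this subsection put $X=\sqrt h\,g+\sqrt{1-h}\,\xi$ and $Y=\sqrt r\,W+\sqrt{1-r}\,Z$. This pair has law $\Qb$. Let $\bar r=r/(1-r)$ and
\[
\ell=\mathbf 1_\Gc\exp\big(-\sqrt{\bar r}\langle Z,B\rangle-\bar r\langle B,B\rangle/2\big).
\]
The exponential shifts the mean of $Z$ to $-\sqrt{\bar r}B$, so $L_h=\Eb[\ell\mid X,Y]/\Pb(\Gc)$. Let $(g',W',Z')$ be a conditionally independent copy of $(g,W,Z)$ given $(X,Y)$, and mark all objects built from it with a prime. Then $(g,g')$ and $(W,W')$ are independent Gaussian pairs with correlations $h$ and $r$. Moreover $\Eb_\Qb L_h^2=\Eb[\ell\ell']/\Pb(\Gc)^2$. As $\Pb(\Gc)\to1$, it suffices to show that $\limsup\Eb[\ell\ell']\le1$. We may assume $r\le1/4$.

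\medskip
\emph{Step 1: Reduction to overlaps of Lanczos vectors.}
Let $\Fc$ be generated by $g$ and $Wv_0,\dots,Wv_{m-1}$. Let $\Pi S=S-QSQ$, an orthogonal projection on symmetric matrices, and let $M=\Pi W$. Then $v_0,\dots,v_m$, $B$, $M$ and $\Gc$ are $\Fc$-measurable, and $\Pi B=B$. We have $Mv_i=Wv_i$ for $i<m$, $Mv_m=\sbb_mv_{m-1}$ and $Mv_i=0$ for $i>m$. On $\Gc$, both $\|M\|$ and $\|B\|$ are $O(\sqrt n)$.

Let $\bar P'$ be the projection onto the span of $v_0',\dots,v_m'$. Put $R=\max_{m-2\le i\le m}\|\bar P'v_i\|$, and define $R'$ symmetrically. We claim that
\begin{equation}\label{eqStep1}
\Eb[\ell\ell'\mid\Fc,\Fc']\le\mathbf 1_{\Gc\cap\Gc'}\exp\big(Crn(R^2+R'^2)\big).
\end{equation}

Given $(Y,g,g')$, the matrices $W,W'$ are independent Gaussian with mean $\sqrt rY$ and covariance $(1-r)I$. The vectors $Wv_0,Wv_1,\dots$ reveal the projections of $W$ onto increasing subspaces, each determined by what was revealed before. Multiplying the successive conditional densities shows that the likelihood of $Y$ based on $\Fc$ is proportional to
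\[
\exp\Big(-\frac{\langle M-\sqrt r\,\Pi Y,M-\sqrt r\,\Pi Y\rangle}{2(1-r)}\Big).
\]
The same holds for $\Fc'$. Hence, given $(\Fc,\Fc')$, the matrix $Y$ is Gaussian with covariance and mean
\[
\Sigma=(I+\bar r\Pi+\bar r\Pi')^{-1},\qquad \mu=t\,\Sigma(M+M'),\qquad\text{where } t=\sqrt r(1+\bar r).
\]
Note that
\[
\sqrt{\bar r}\langle Z,B\rangle=t\langle Y-\sqrt rM,B\rangle,\qquad
\mu-\sqrt rM=\sqrt r\,\Sigma\big((1+\bar r)M'-\bar r\Pi'M\big).
\]
Also $t^2\langle B,\Sigma B\rangle\le\bar r\langle B,B\rangle$, because $\Sigma\le(I+\bar r\Pi)^{-1}$. The Gaussian Laplace transform now gives, on $\Gc\cap\Gc'$,
\begin{align*}
\log\Eb[\ell\ell'\mid\Fc,\Fc']\le t^2\langle\Sigma B,B'\rangle
&-t\sqrt r\,\langle\Sigma B,(1+\bar r)M'-\bar r\Pi'M\rangle\\
&-t\sqrt r\,\langle\Sigma B',(1+\bar r)M-\bar r\Pi M'\rangle.
\end{align*}
By symmetry, \eqref{eqStep1} follows once we show that $|\langle\Sigma B,S\rangle|\lesssim nR^2$ for $S\in\{B',M',\Pi'M\}$.

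Since $\Sigma^{-1}S=(1+2\bar r)S-\bar r(QSQ+Q'SQ')$, the Neumann series reads
\[
\Sigma B=\frac1{1+2\bar r}\sum_{i\ge0}\Big(\frac{\bar r}{1+2\bar r}\Big)^i\sum_OOBO^\top,
\]
where $O$ runs through the $2^i$ products of $i$ factors from $\{Q,Q'\}$. Let $y\in\{v_{m-1},v_m\}$. Then $Qy\in\{0,y\}$ and $\|Q'y-y\|\le R$. By induction, $Oy$ is within $iR$ of either $0$ or $y$. As $My$ is a combination of $v_{m-2},v_{m-1},v_m$ with coefficients $O(\sqrt n)$, it follows that
\[
\|\bar P'Oy\|\le(i+1)R,\qquad\|\bar P'MOy\|\lesssim\sqrt n\,(i+1)R.
\]
Now $B'=\bar P'B'\bar P'$, $M'=\bar P'M'\bar P'$ and $\Pi'M=P'M+MP'-P'MP'$, where $P'\le\bar P'$. In each of the three cases,
\[
|\langle OBO^\top,S\rangle|=\sbb_m\,|(Ov_{m-1})^\top S\,Ov_m|\lesssim n(i+1)^2R^2.
\]
Because $2\bar r/(1+2\bar r)\le2/5$, summation over $O$ and $i$ proves \eqref{eqStep1}.

\medskip
\emph{Step 2: Mean of the overlaps.} We show that
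\begin{equation}\label{eqStep2}
|\Eb\, v_i^\top v_j'|\le hr^{\max(i,j)}.
\end{equation}
Fix $g$, and take an orthonormal basis $e_0,\dots,e_{n-1}$ with $e_0=g/\|g\|$. Let $\pi(W)$ be the $L^2$-projection of $W\mapsto v_i$ onto the vector-valued polynomials of degree less than $i$. For orthogonal $O$ fixing $e_0$ we have $v_i(OWO^\top)=Ov_i(W)$. By invariance of the Gaussian law, $\pi$ satisfies the same identity.

Let $J$ be symmetric and tridiagonal, and let $1\le s\le i$. Conjugate $J$ by the diagonal matrix that changes the signs of $e_s,\dots,e_{n-1}$. This changes the sign of the $s$th off-diagonal coefficient of $J$ and of no other coefficient. It also changes the sign of $e_i^\top\pi(J)$. The polynomial $e_i^\top\pi(J)$ is therefore divisible by the product of the first $i$ off-diagonal coefficients. Its degree is less than $i$, so it vanishes. By \eqref{eqLanczos} and equivariance, $v_i^\top\pi(W)=0$ almost surely. Thus $\Eb\|\pi\|^2=\Eb\, v_i^\top\pi=0$.

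In addition, $v_i$ is odd in $g$. Its Hermite expansion hence contains only terms of degree at least one in $g$ and at least $i$ in $W$. By Mehler's formula, the terms of bidegree $(s,s')$ enter $\Eb\, v_i^\top v_j'$ with the factor $h^sr^{s'}$. The Cauchy--Schwarz inequality gives \eqref{eqStep2}.

\medskip
\emph{Step 3: Concentration of the overlaps.}
Define polynomials by $u_{-1}=0$, $u_0=1$ and $u_{i+1}(x)=xu_i(x)-u_{i-1}(x)$. These are rescaled Chebyshev polynomials of the second kind. For $i\le m$ and $|x|\le2+m^{-2}$ they are bounded by $Cm$, and by Markov's inequality their derivatives are bounded by $Cm^3$. Let $\bar u_i$ be the continuous function that equals $u_i$ on this interval and is constant on either side of it. Put
\[
\widetilde v_i=\bar u_i(W/\sqrt n)\,\frac{g}{\|g\|\vee(\sqrt n/2)}.
\]
A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. So $\widetilde v_i$ is bounded by $Cm$ and is $Cm^3/\sqrt n$-Lipschitz in $(g,W)$.

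By \eqref{eqLanczos}, $v_{i+1}=Wv_i/\sqrt n-v_{i-1}+w_i$ with $\|w_i\|\le3\eta$ for $i<m$. Solving this recursion gives
\[
v_i=u_i(W/\sqrt n)v_0+\sum_{s<i}u_{i-1-s}(W/\sqrt n)w_s.
\]
Hence $\|v_i-\widetilde v_i\|\lesssim m^2\eta$ on $\Oc$. (If $\|g\|<\sqrt n/2$, then $\eta\ge1/2$ and the bound is trivial.) Put $\chi_{ij}=\widetilde v_i^\top\widetilde v_j'$. The difference $|v_i^\top v_j'-\chi_{ij}|$ is $O(m^3(\eta+\eta'))$ on $\Oc\cap\Oc'$ and $O(m^2)$ everywhere. By \eqref{eqO}, its expectation is $O(m^4/\sqrt n)$.

The sum $R^2+R'^2$ is bounded by a sum of $O(m)$ terms $(v_i^\top v_j')^2$ with $m-2\le\max(i,j)\le m$. For such a term, \eqref{eqStep2} and $nh^2r^{2m-4}\le1$ imply
\[
n(v_i^\top v_j')^2\lesssim n(\chi_{ij}-\Eb\chi_{ij})^2+m^{10}\qquad\text{on }\Gc\cap\Gc'\cap\Oc\cap\Oc'.
\]
Outside $\Oc\cap\Oc'$ we use $R,R'\le1$. Then \eqref{eqStep1}, \eqref{eqO} and H\"older's inequality yield
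\[
\Eb[\ell\ell']\le e^{Crm^{11}}\max_{i,j\le m}\Eb\exp\big(Crmn(\chi_{ij}-\Eb\chi_{ij})^2\big)+4e^{Crn-n/(4m^4)}.
\]
Each $\chi_{ij}$ is a $Cm^4/\sqrt n$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and $rm^9\to0$, the maximum tends to one. The last term tends to zero.\qed

\subsection{Proof of Theorem~\ref{thmLower}}
By \cite[Theorems~4.1--4.3 and Table~1]{Kro19}, the minimax risk over the diagonal members of $\Ac(d)$ is at least a constant multiple of \eqref{eqKroll}. It remains to show that $\Rc(\Ac(d))\gtrsim(k_\sigma e^U)^{-4p}$. Suppose that, on the contrary,
\begin{equation}\label{eqContra}
\Rc(\Ac(d))=o\big((k_\sigma e^U)^{-4p}\big)
\end{equation}
along a sequence of noise levels. If $N$ is bounded along a subsequence, then along a further subsequence $k_\epsilon\lesssim k_\sigma$, or $\beta=0$, or $\sigma\gtrsim1$. In each case $k_\sigma^{-4p}$ is bounded by a multiple of \eqref{eqKroll}, which contradicts \eqref{eqContra}. So $N\to\infty$, and in particular $\beta>0$. Put
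\[
j=k_\sigma e^{U/2},\qquad m=\lceil pU/\Lambda\rceil+C_4,
\]
with a large integer constant $C_4$. Then $j^{-2p}\rho^m\asymp(k_\sigma e^U)^{-2p}$.

\medskip
\emph{Step 1: The priors.}
For large $C$, the number of blocks with $j\le j_l\le Cj$ is of order $j^{1-\beta}$. All of them have size at least $2n$ for some integer $n\asymp j^\beta$. Since $n\gtrsim N$, we have $m\lesssim\sqrt{\log n}$. We use $\nu$ of these blocks, either one or all, as specified in Step~2. On the remaining blocks we take $T=I$ and $\theta=0$. Let
\[
\tau^2=\frac{cj^{-2p}}\nu,\qquad \kappa=\frac{\sqrt{d^2-d^{-2}}}{2+m^{-2}}.
\]
With a vector $g\in\R^n$ and a symmetric $n\times n$ matrix $S$ we associate
\[
T_{(l)}=\begin{pmatrix}d^{-1}I_n&\kappa S/\sqrt n&0\\-\kappa S/\sqrt n&d^{-1}I_n&0\\0&0&I\end{pmatrix},\qquad
\theta_{(l)}=T_{(l)}^{-1}\begin{pmatrix}\tau g/\sqrt n\\0\\0\end{pmatrix}.
\]
The matrix $T_{(l)}T_{(l)}^\top$ is the direct sum of two copies of $d^{-2}I+\kappa^2S^2/n$ and an identity matrix. Hence
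\begin{equation}\label{eqValue}
\|\theta_{(l)}\|^2/\tau^2=n^{-1}g^\top(d^{-2}I+\kappa^2S^2/n)^{-1}g.
\end{equation}

Under the prior $\mu_1$ the $\nu$ blocks are independent, and a fair coin is tossed for each. On heads, $(g,S)$ has the law of $(g,W)$. On tails, it has the law of $(g,W^\flat)$ conditional on $\Gc$. The prior $\mu_0$ is obtained from $\mu_1$ by replacing every $g$ with a new independent standard Gaussian vector.

We have $\|W^\flat\|\le\|W\|$ and $\nu\lesssim n^{1/\beta}$. By \eqref{eqO} and the choice of $\kappa$, under both priors $A=DT$ lies in $\Ac(d)$ with probability tending to one. Also $\|\theta_{(l)}\|^2\le d^2\tau^2\|g\|^2/n$. So $\theta\in\Theta$ with probability tending to one if the constant $c$ in $\tau^2$ is small.

\medskip
\emph{Step 2: The priors cannot be distinguished.}
On the chosen blocks, the entries of $D^{-1}X$ and $D^{-1}Y$ have noise levels at least $\epsilon j^a$ and $\sigma j^a$. We may assume equality, since less noise can only increase the total variation distance. A sufficient statistic for one block consists of the first $n$ coordinates of $D^{-1}X$ and the symmetrized difference of the two submatrices of $D^{-1}Y$ that contain $S$. After rescaling it has the form \eqref{eqPair}, with $S$ in place of $W^\flat$ and
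\[
\frac h{1-h}=\frac{\tau^2}{n\epsilon^2j^{2a}},\qquad\frac r{1-r}=\frac{4\kappa^2}{n\sigma^2j^{2a}}\asymp e^{-bU/2}.
\]
Put $h_1=\sqrt\nu\,h$. For $\nu=1$ we have $h_1\le1$ and $nh_1^2\lesssim j^\beta$. For $\nu\asymp j^{1-\beta}$ we have $nh_1^2\lesssim(k_\epsilon/j)^{4a+4p+1}$. Choose the option with the smaller $h_1$. Then $h_1\le1$ and $nh_1^2\lesssim Ne^{U/2}$. As $\log N=pbU^2/\Lambda$,
\[
\log(nh_1^2r^{2m-4})\le\frac{pbU^2}\Lambda+\frac U2+C-\Big(\frac{2pU}\Lambda+2C_4-4\Big)\Big(\frac{bU}2-C\Big),
\]
where $C$ does not depend on $C_4$. The terms in $U^2$ cancel, and for large $C_4$ the right-hand side tends to $-\infty$. Clearly $rm^{11}\to0$. Proposition~\ref{propCut} gives $\Eb_\Qb(L_{h_1}-1)^2\to0$.

Expand $L_{h_1}$ in Hermite polynomials of its first argument. Passing to $L_h$ multiplies the component of degree $s$ by $(h/h_1)^{s/2}$, and the component of degree zero is $L_0$. The odd components vanish, since $W^\flat$ and $\Gc$ are invariant under $g\mapsto-g$. Therefore
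\[
\Eb_\Qb(L_h-L_0)^2\le(h/h_1)^2\,\Eb_\Qb(L_{h_1}-1)^2=o(1/\nu).
\]
The data from one block have density $(1+L_h)/2$ under $\mu_1$ and $(1+L_0)/2\ge1/2$ under $\mu_0$. Their $\chi^2$-divergence is thus $o(1/\nu)$. By independence of the blocks, the total variation distance between the two laws of the full data tends to zero.

\medskip
\emph{Step 3: The functional separates the priors.}
Let $y=1/(d\kappa)$, so that
\[
(d^{-2}+\kappa^2x^2)^{-1}=(\kappa^2y)^{-1}\operatorname{Re}\,(y-\ii x)^{-1},\qquad x\in\R.
\]
Let $J_i$ be the $i\times i$ matrix with ones next to the diagonal and zeros elsewhere, and let $s_i$ be the upper left entry of $(yI-\ii J_i)^{-1}$. Schur's formula gives $s_i=1/(y+s_{i-1})$ with $s_0=0$. Let $s_\infty\in(0,1)$ solve $y=s_\infty^{-1}-s_\infty$. By induction,
\[
\frac{s_i-s_\infty}{s_i+s_\infty^{-1}}=(-s_\infty^2)^{i+1}.
\]
We have $y=(2+m^{-2})/\sqrt{d^4-1}$ and $\rho^{-1/2}-\rho^{1/2}=2/\sqrt{d^4-1}$, so $s_\infty^2=\rho(1+O(m^{-2}))$. With $\Phi_i=s_i/(\kappa^2y)$ we conclude that
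\[
\Delta:=|\Phi_m-\Phi_\infty|\gtrsim\rho^m,\qquad\text{and hence}\qquad m^2/\sqrt n=o(\Delta).
\]

Consider a block with tails under $\mu_1$. The matrix $W^\flat/\sqrt n$ preserves the span of $v_0,\dots,v_{m-1}$ and acts on it as a matrix within $3\eta$ of $J_m$. By the resolvent identity, \eqref{eqValue} equals $\Phi_m+O(m^2/\sqrt n)$.

In all other cases $g$ is independent of $S$, and \eqref{eqValue} differs from the normalized trace of the same matrix by $O(n^{-1/2})$ in $L^1$. The rank two perturbation $B$ changes this normalized trace by $O(1/n)$. Conditioning on $\Gc$ eventually multiplies $L^1$-norms by at most two. Finally we use the semicircle law in the standard form
\[
\Eb\big|n^{-1}\tr(yI-\ii W/\sqrt n)^{-1}-s_\infty\big|\lesssim n^{-1/2},
\]
uniformly for $y$ in compact subsets of $(0,\infty)$, see \cite[Chapters~2 and~3]{PS11}. In these cases \eqref{eqValue} is thus within $O(n^{-1/2})$ of $\Phi_\infty$ in $L^1$.

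Averaging over the blocks gives
\[
\frac{\qf(\theta)}{\nu\tau^2}=\Phi_\infty+\pi(\Phi_m-\Phi_\infty)+o_{\Pb}(\Delta).
\]
Here $\pi=0$ under $\mu_0$. Under $\mu_1$, $\pi$ is the proportion of tails, which is at least $1/2$ with probability at least $1/2$. Now $\nu\tau^2\Delta\gtrsim(k_\sigma e^U)^{-2p}$. By \eqref{eqContra} and Step~1, some estimator $\widetilde\qf$ has error $o_\Pb(\nu\tau^2\Delta)$ under both priors. The event $\{|\widetilde\qf/(\nu\tau^2)-\Phi_\infty|\le\Delta/4\}$ then has probability $1-o(1)$ under $\mu_0$ and at most $1/2+o(1)$ under $\mu_1$. This contradicts Step~2.\qed

\section{Proof of Theorem~\ref{thmFull}}\label{appFull}

We have $N_*\le1\vee k_\sigma^{1-4p}$, with equality if $\epsilon\le\sigma$. For $p\ge1/4$ we have $k_\delta\le k_\sigma$, so the last statement of the theorem follows from the first.

\subsection{Lower bound}
The diagonal submodel gives the terms $\delta^2$ and $\epsilon^{16p/(4a+4p+1)}$.

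Next let $k=\lceil\sigma^{-4/(4a+4p+1)}\rceil$. Let $\vartheta$ have coordinates $\pm ck^{-p-1/2}$, with independent uniform signs, for $k<j\le2k$, and zero coordinates elsewhere. With $e_1$ the first unit vector, compare $(\theta,T)=(Le_1/2,I)$ with
\[
\theta=Le_1/2+\vartheta,\qquad T=I-(2/L)\vartheta e_1^\top.
\]
Here $T^{-1}=I+(2/L)\vartheta e_1^\top$, so these parameters are admissible for small $c$. In both cases $T\theta=Le_1/2$, and only the first column of $Y$ is informative. The $\chi^2$-divergence of the mixture from the single hypothesis is
\[
\prod_{k<j\le2k}\cosh\Big(\frac{4j^{-2a}\vartheta_j^2}{L^2\sigma^2}\Big)-1\le e^{Cc^4}-1,
\]
and the values of $\qf$ differ by $c^2k^{-2p}$. For small $c$, Le Cam's argument gives the term $\sigma^{16p/(4a+4p+1)}$.

Finally let $p<1/4$, and define blocks by $j_1=1$ and $j_{l+1}=\lfloor d^{1/(2p)}j_l\rfloor+1$. They satisfy Assumption~\ref{ass} with $\beta=1$. Within a block, $j^p$ varies by a factor at most $\sqrt d$, so $\Ac(\sqrt d)\subset\Ac_{\rm full}(d)$. If $\epsilon\ge\sigma$, then $N\le N_*$. Otherwise $N\le k_\sigma=N_*^{1/(1-4p)}$. In both cases Theorem~\ref{thmLower} gives the third term of $\varphi^2(C)$.

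\subsection{Upper bound}
In this subsection we use \eqref{eqBasic} with $2d$ in place of $d$.

\medskip
\emph{Step 1: Finite sections.}
Let $P_k$ be the projection onto the first $k$ coordinates. Put $k'=C_5k$, where $C_5$ is an integer with $C_5^p\ge2d^2$, and
\[
T_k=P_kTP_{k'},\qquad M=T_kT_k^\top,\qquad z=P_kT\theta.
\]
For $x\in\R^k$ we have $\|(I-P_{k'})T^\top x\|\le d(k/k')^p\|x\|\le\|x\|/(2d)$. So the spectrum of $M$ lies in $[(2d)^{-2},d^2]$.

Let $w=(T^\top)^{-1}\theta$, so that $\|w\|_{H^p}\le dL$. For $i\le k$ put $\theta^{i}=T^\top P_iw$. Then $\|\theta-\theta^i\|\lesssim i^{-p}$ and $\|(I-P_{k'})\theta^i\|\lesssim k^{-p}$. Consequently
\begin{equation}\label{eqRes}
\|z-MP_iw\|=\|P_kT(\theta-P_{k'}\theta^i)\|\lesssim i^{-p}.
\end{equation}
With $z_0=z-MP_kw$ we obtain
\begin{align}
z^\top M^{-1}z&=2\theta^\top\theta^k-\|P_{k'}\theta^k\|^2+z_0^\top M^{-1}z_0\notag\\
&=\|\theta\|^2-\|\theta-\theta^k\|^2+\|(I-P_{k'})\theta^k\|^2+z_0^\top M^{-1}z_0\notag\\
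&=\|\theta\|^2+O(k^{-2p}).\label{eqBias}
\end{align}
By \eqref{eqRes}, the vector $y=M^{-1}z$ satisfies $\|y-P_kw\|\lesssim k^{-p}$, and so $\|D^{-1}y\|\lesssim1+k^{a-p}$.

\medskip
\emph{Step 2: Frequencies below $k_\sigma$.}
Let $1\le k\le ck_\sigma$. Apply \eqref{eqBasic} with $m=k$ to $P_kD^{-1}X$ and $P_kD^{-1}YP_{k'}$. Then $\bar\sigma=\sigma k^a$, and $\bar\sigma^2k$ is small if $c$ is small. The gradient of $S\mapsto z^\top(SS^\top)^{-1}z$ at $T_k$ is $-2yy^\top T_k$. Lemma~\ref{lemG}, the mean value theorem and \eqref{eqMom} give $\Eb\|\widehat F\|^2\lesssim1$ and
\[
\Eb\|\widehat Fz-y\|^2+\Eb\|\nabla(z^\top\widehat Fz)+2yy^\top T_k\|_F^2\lesssim\bar\sigma^2k+k^{-2p}.
\]
The first term on the left of \eqref{eqCondVar} equals $4\epsilon^2\|D^{-1}\widehat Fz\|^2$. The Poincar\'e inequality bounds $\var(z^\top\widehat Fz)$ by $\sigma^2\Eb\|D^{-1}\nabla(z^\top\widehat Fz)\|_F^2$. Together with \eqref{eqApprox} and \eqref{eqBias}, this bounds the risk by a multiple of
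\[
\delta^2\|D^{-1}y\|^2+\delta^2k^{2a}(\bar\sigma^2k+k^{-2p})+\epsilon^4k^{4a+1}+k^{-4p}
\lesssim\delta^2+\delta^4k^{4a+1}+k^{-4p}.
\]
Taking $k=\lfloor k_\delta\wedge ck_\sigma\rfloor$ yields the risk bound $C(\delta^2+(k_\delta\wedge k_\sigma)^{-4p})$. If $ck_\sigma<1$, the zero estimator achieves this bound. This proves the theorem whenever $N_*$ is at most a given constant.

\medskip
\emph{Step 3: Extrapolation beyond $k_\sigma$.}
Let $u=c_1\sqrt{\log N_*}$ with a small constant $c_1$ chosen below, and let
\[
k=\lceil k_\sigma e^u\rceil,\qquad k_0=\lfloor ck_\sigma e^{-u/(2a)}\rfloor.
\]
We may assume that $N_*$ is large. Then $p<1/4$, $N_*\le k_\sigma$, $u\ge1$ and $1\le k_0<k$. For $\zeta\in[0,1]$ put $Q=P_k-P_{k_0}$, $E_\zeta=P_{k_0}+\sqrt\zeta\,Q$ and
\[
T(\zeta)=\big[\,E_\zeta T_k,\ \ d\sqrt{1-\zeta}\,Q\,\big],\qquad
\Phi(\zeta)=(E_\zeta z)^\top\big(T(\zeta)T(\zeta)^\top\big)^{-1}E_\zeta z.
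\]
The matrix $T(\zeta)T(\zeta)^\top=E_\zeta ME_\zeta+d^2(1-\zeta)Q$ has spectrum in $[(2d)^{-2},d^2]$. Our target is $\Phi(1)=z^\top M^{-1}z$.

For $\zeta\le\zeta_*:=(k_0/k)^{2a}$, the data provide $T(\zeta)$ with $\bar\sigma=\sigma k_0^a$, and $\bar\sigma^2k\le2c^{2a}$ is small. Note that
\[
\delta^4k_\sigma^{4a+1}=k_\sigma^{-4p}N_*^{-1},\qquad \delta^2k_\sigma^{2a}=k_\sigma^{-2p-1/2}N_*^{-1/2}\le k_\sigma^{-4p}N_*^{-1/2}.
\]
By \eqref{eqApprox} and Proposition~\ref{propVar} with $m=k$, we can thus estimate $\Phi(\zeta)$ with mean squared error at most a multiple of
\begin{equation}\label{eqNode}
k^{-2}+\delta^2k^{2a}+\delta^4k^{4a+1}\lesssim e^{Cu}N_*^{-1/2}k_\sigma^{-4p}.
\end{equation}

Split $M$ according to $\R^k=\R^{k_0}\oplus\R^{k-k_0}$, with submatrices $M_{00},M_{01},M_{10},M_{11}$. Let $S=M_{11}-M_{10}M_{00}^{-1}M_{01}$ and $v=Qz-M_{10}M_{00}^{-1}P_{k_0}z$. Block inversion gives
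\[
\Phi(\zeta)=\Phi(0)+d^{-2}\zeta\,v^\top\big(I-\zeta(I-d^{-2}S)\big)^{-1}v.
\]
The linear map $z\mapsto v$ has bounded norm and annihilates $MP_{k_0}w$. So $\|v\|\lesssim k_0^{-p}$ by \eqref{eqRes}. The eigenvalues of $I-d^{-2}S$ lie in $[0,t_0]$, where $t_0=1-1/(4d^4)$.

Interpolate $\Phi$ at the nodes $\zeta_i=i\zeta_*/\nu$, $0\le i\le\nu$, and evaluate the interpolating polynomial at $1$. For the function $\zeta/(1-t\zeta)$ with $0\le t\le t_0$, the error of this procedure equals
\[
\frac1{1-t}\prod_{i=1}^\nu\frac{t(1-\zeta_i)}{1-t\zeta_i}\le\frac{t_0^\nu}{1-t_0}.
\]
Indeed, the interpolation error multiplied by $1-t\zeta$ is a multiple of $\prod_{i=0}^\nu(\zeta-\zeta_i)$, and the factor is found by setting $\zeta=1/t$. For $\Phi$ the error is therefore $O(t_0^\nu k_0^{-2p})$. This is $O(k^{-2p})$ if $\nu=\lceil Cu\rceil$ with $C$ large.

The absolute values of the Lagrange weights sum to at most
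\[
(2\nu/\zeta_*)^\nu/\nu!\le(2e/\zeta_*)^\nu\le e^{Cu^2}.
\]
Replace each $\Phi(\zeta_i)$ by its estimator. By \eqref{eqBias}, \eqref{eqNode} and Minkowski's inequality, the resulting estimator of $\|\theta\|^2$ has risk at most a multiple of
\[
k_\sigma^{-4p}\big(e^{-4pu}+e^{Cu^2}N_*^{-1/2}\big),
\]
where $C$ does not depend on $c_1$. If $Cc_1^2\le1/4$, this is $O\big(k_\sigma^{-4p}\exp(-4pc_1\sqrt{\log N_*})\big)$, which completes the proof.\qed

\end{document}
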